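\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newenvironment{proofof}[1]{\begin{proof}[of {#1}]}{\end{proof}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathbb{E}}

\begin{document}\sloppy

\title{Truthful Kidney Exchange with Three-Way Cycles and Private Rematching Has No Constant Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \emph{kidney exchange game}, hospitals report some of their patient-donor pairs to a mechanism, and afterwards match their hidden and unmatched pairs privately. When all exchanges are pairwise, a randomized truthful $2$-approximation is known. We prove that no constant approximation exists once three-way exchanges are possible, even with two hospitals and even if all exchanges between hospitals are pairwise.

For every mechanism that is truthful in expectation on markets of all sizes, there is a market of $n/2$ disjoint swaps in which it performs at most $4+\epsilon$ swaps in expectation. We give a low-risk mechanism that matches this bound up to a constant factor, so the optimal ratio for cycles of length at most three is $\Theta(n)$. If four-way exchanges are also possible, no finite ratio is attainable.

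Almost truthful mechanisms do little better. Fix a bound $k\geq3$ on the cycle length and allow a hospital to gain $\Delta$ transplants by deviating, where $k\leq\Delta\leq n$. Then the optimal ratio is $\Theta(n/\Delta)$. If incentives are required only on markets with at most $N$ pairs, the ratio is still $N^{\Omega(1)}$.
\end{abstract}

\section{Introduction}
A patient who needs a kidney often has a willing donor whose kidney she cannot receive. Kidney exchange arranges such patient-donor pairs in cycles, in which each donor gives to the next patient. The operations of a cycle take place at the same time, so the cycles must be short. Cycles of two and of three pairs are both in common use.

The pairs are registered by hospitals, and a hospital cares mainly about its own patients. It may keep some pairs out of the common pool, wait for the outcome, and then arrange exchanges in house among all of its pairs that are still unmatched. The organizer of the pool therefore wants a mechanism under which full reporting is best for every hospital, and which performs a good fraction of the possible transplants.

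For pairwise exchanges this can be done. Ashlagi, Fischer, Kash and Procaccia \cite{AFKP} give a randomized truthful $2$-approximation, and list longer exchanges as a direction for future work. Esfandiari and Kortsarz \cite{EK} also consider pairwise exchanges. They ask for mechanisms in which hospitals bear little risk, propose to tolerate a small additive gain from hiding, and suggest that such mechanisms can be designed for other problems too.

In this paper we determine what happens with longer cycles. In the worst case, a truthful mechanism can guarantee only a constant \emph{number} of transplants, however many are possible. Accepting a large risk does not help, and tolerating a gain of $\Delta$ from hiding buys only $O(\Delta)$ more transplants. The organizer cannot escape by restricting the pool to pairwise exchanges. It is enough that the hospitals can perform three-way exchanges on their own.

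\subsection{Notations and Definitions}
There are $m$ \emph{agents}, one for each hospital. An \emph{instance} is a finite directed graph $G$ without loops, whose vertices are partitioned into sets $V_1,\dots,V_m$, some of which may be empty. Agent $i$ owns $V_i$. Vertices are named by natural numbers, and a mechanism may use the names. A \emph{copy} of an instance is obtained by renaming its vertices and keeping their owners. We write $|G|$ for the number of vertices of $G$.

Fix an integer $k\geq2$. An \emph{exchange} is a directed cycle of length at most $k$. It is \emph{internal} if one agent owns all of its vertices, and it is a \emph{cross} exchange otherwise. A \emph{packing} $P$ is a set of vertex-disjoint exchanges. We write $V(P)$ for the set of vertices it covers, and $|P|=|V(P)|$. The maximum of $|P|$ over the packings of $G$ is $\opt(G)$.

A \emph{mechanism} $F$ maps each instance to a random packing of it. We place no limit on its running time. The game is that of \cite{AFKP,EK}, with packings in place of matchings. Each agent reports a subset of her vertices, and the mechanism selects a packing $P$ of the induced instance. Each agent then packs her remaining vertices privately, whether she reported them or not. So the utility of agent $i$ in the true instance $G$ is
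\[
u_i^G(P)=|V(P)\cap V_i|+\opt\bigl(G[V_i\setminus V(P)]\bigr).
\]

\begin{definition}\label{def:truthful}
Let $\Delta\geq0$. A mechanism $F$ is \emph{$\Delta$-truthful on $G$} if, for every agent $i$ and every instance $G'$ obtained from $G$ by deleting vertices of $V_i$,
\[
\E\bigl[u_i^G(F(G))\bigr]\geq\E\bigl[u_i^G(F(G'))\bigr]-\Delta .
\]
It is \emph{$\Delta$-truthful} if this holds on every instance, and \emph{truthful} if it is $0$-truthful.
\end{definition}

The \emph{almost truthful} mechanisms of \cite{EK} correspond to $\Delta=O(\log m)$. In \cite{AFKP,EK} the left-hand side omits the private packing. That requirement is stronger, so our lower bounds apply to it. Our mechanisms satisfy it too, since they leave a truthful agent nothing to pack.

\begin{definition}
The \emph{approximation ratio} $\rho_F(n)$ is the supremum of $\opt(G)/\E[|F(G)|]$ over the instances with at most $n$ vertices and $\opt(G)>0$. As in \cite{EK}, $F$ has \emph{bounded risk} if the variance of every agent's utility is at most a constant.
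\end{definition}

\subsection{Related Work}
For $k=2$, an example of Roth, S\"onmez and \"Unver, reproduced in \cite{AFKP}, shows that a truthful mechanism cannot always be optimal. In it, each of two agents can secure a certain utility by hiding vertices, and the two utilities are not jointly feasible. Arguments of this kind give lower bounds of $2$ for deterministic mechanisms \cite{AFKP} and $5/4$ for randomized ones \cite{CFP}. The Mix and Match mechanism \cite{AFKP} is a truthful $2$-approximation for any number of agents.

For $k\geq3$, Ashlagi and Roth \cite{AR} show that merely giving each hospital as much as it can achieve alone may cost a factor of $k-1$. They obtain positive results in large random markets. Blum et al.\ \cite{BCH} obtain approximate individual rationality when the vertices have random owners. Blum and G\"olz \cite{BG} remark that the approach of Mix and Match does not extend beyond $2$-cycles. They study a single donor chain of unbounded length, for which they prove worst-case lower bounds and give a mechanism in a semi-random model. Colley et al.\ \cite{CMPZ} prove a non-constant lower bound for a different manipulation, in which countries misreport their limits on the shape of international cycles. As far as we know, for hidden vertices and a fixed $k$, all previous lower bounds for randomized mechanisms are constants.

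We borrow three ideas. Our basic step compares two deviations, as in the example above. Lemma~\ref{lm:sets} simulates a set by a two-state gadget of short cycles, as is done in hardness proofs for cycle packing \cite{ABS}. Our truthful mechanism assigns random roles to the agents, as Mix and Match does. The new ingredient is a way to feed the conclusion of the basic step back into its hypothesis, so that the step can be repeated indefinitely.

\subsection{Our Results}
Our main result is that a truthful or almost truthful mechanism must fail on a very simple market.

\begin{theorem}\label{th:main}
Let $k\geq3$ and $m\geq2$, and let $F$ be $\Delta$-truthful. For every integer $L\geq1$ and every $\epsilon>0$, there is an instance consisting of $L$ disjoint $2$-cycles between agents $1$ and $2$, on which $F$ selects at most $4+12\Delta+\epsilon$ cycles in expectation. Hence
\[
\rho_F(n)\geq\frac{\lfloor n/2\rfloor}{4+12\Delta}\qquad(n\geq2).
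\]
This holds even if $F$ is $\Delta$-truthful only on the instances whose cross exchanges all have length two.
\end{theorem}

With four-way exchanges, an exactly truthful mechanism has no guarantee at all.

\begin{theorem}\label{th:four}
Let $k\geq4$ and $m\geq2$, and let $F$ be truthful. For every $\epsilon>0$ there is an instance consisting of a single $4$-cycle, which $F$ selects with probability at most $\epsilon$. Hence $\rho_F(4)=\infty$.
\end{theorem}

These two theorems use incentives in large markets to restrict what the mechanism does in small ones. If a bound on the market size is known in advance, we still get a polynomial lower bound.

\begin{theorem}\label{th:bounded}
For every $k\geq3$ there is $\alpha>0$ such that the following holds for all $m\geq2$ and all sufficiently large $N$. If $F$ is $N^\alpha$-truthful on the instances with at most $N$ vertices, then $\rho_F(N)\geq N^\alpha$.
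\end{theorem}

We build the main tool in Section~\ref{sec:tool} and prove these theorems in Section~\ref{sec:lower}. All three rely on the rule that a reported but unmatched vertex can be used privately, and none of them applies to $k=2$. In Section~\ref{sec:upper} we give two simple mechanisms.

\begin{theorem}\label{th:upper}
The following hold for any number of agents.
\begin{enumerate}
\item For $k=3$ there is a truthful mechanism with ratio at most $2n$, in which the variance of each agent's utility is at most $1$.
\item For every $k$ and every $\Delta\geq k$ there is a deterministic $\Delta$-truthful mechanism with ratio at most $\max\{k,kn/\Delta\}$.
\end{enumerate}
\end{theorem}

Thus, for $k=3$, the optimal ratio of a truthful mechanism is $\Theta(n)$, with or without bounded risk. For fixed $k\geq3$ and $k\leq\Delta\leq n$, the optimal ratio of a $\Delta$-truthful mechanism is $\Theta(n/\Delta)$, with or without randomization.

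\section{An agent with a prescribed utility}\label{sec:tool}
In this section and the next one, $k\geq3$. We begin with an informal example that explains what we need.

\begin{example}\label{ex:idea}
Suppose that a truthful mechanism performs $v$ swaps between two agents in some instance. Take two copies $A$ and $B$ of this instance, and suppose that we can enlarge the agents' graphs with the following effect. A swap in $A$ is worth $1$ to the first agent and $1/2$ to the second. In $B$ these values are reversed.

If the first agent reports only her part of $A$, then $v$ swaps must still take place, since otherwise the second agent would also retreat to $A$. So the first agent is entitled to a gain of $v$, and by symmetry so is the second. A swap yields a total gain of $3/2$. Hence the enlarged instance needs at least $4v/3$ swaps. If this step can be repeated while the number of useful swaps stays bounded, we reach a contradiction.
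\end{example}

To repeat the step, we must reset the value of a swap for an agent whose graph is already complicated. Moreover, when she reports her old graph, the mechanism chooses internal exchanges in it, and she cannot undo them. So her new utility should depend only on a quantity that internal exchanges cannot change.

\begin{definition}
A \emph{signing} of a graph assigns $s(v)\in\{+1,-1,0\}$ to each vertex $v$. For a set $Z$ of vertices, let $s(Z)=\sum_{v\in Z}s(v)$. A signing is \emph{balanced} if the signs on every exchange sum to zero.
\end{definition}

Lemma~\ref{lm:program} below shows that hidden vertices can make an agent's utility a prescribed function of the signed sums of the vertices that the mechanism covers. We first show that short cycles can simulate sets of any size. In statements about paths we ignore the directions of the arcs.

\begin{lemma}\label{lm:sets}
Let $I_1,\dots,I_q$ be nonempty subsets of a finite set $U$, called \emph{items}, each of weight $1$ or $3$. There are a graph $Q$ whose vertex set contains $U$, and a constant $c$, with the following properties.
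\begin{itemize}
\item $Q$ has a balanced signing that is $+1$ on $U$, and every path between two distinct vertices of $U$ has more than $k$ arcs.
\item For every $W\subseteq U$, the number $\opt(Q-W)-c$ is the maximum total weight of a family of pairwise disjoint items that avoid $W$.
\item $|Q|=|U|+O\bigl(k\sum_j|I_j|\bigr)$.
\end{itemize}
\end{lemma}
\begin{proof}
We build one \emph{strip} for each item. List the elements of the item, insert $k$ new vertices between every two consecutive elements, and call the resulting sequence $e_1,\dots,e_r$. Using further new vertices, form the directed triangles
\[
A_j=(e_j,u_j,w_j)\quad(1\leq j\leq r),\qquad B_j=(w_j,u_{j+1},z_j)\quad(1\leq j<r).
\]
If the item has weight $1$, also add a new vertex $z_r$ and the $2$-cycle $B_r=(w_r,z_r)$. Give sign $+1$ to each $e_j$ and to each $z_j$ with $j<r$. Give sign $-1$ to each $u_j$, and sign $0$ to each $w_j$ and to $z_r$. The signs on each listed cycle sum to zero.

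In the sequence $A_1,B_1,A_2,B_2,\dots$, consecutive cycles share one vertex and all other pairs are disjoint. So a strip contains no other cycles, and inside a strip any two vertices of $U$ are at distance more than $k$. Different strips meet only in $U$. Hence every path between two distinct vertices of $U$ has more than $k$ arcs, and no exchange uses arcs of two strips. This proves the first property.

Consider the cycles that a packing takes from the strip of an item of weight $\omega$. If they are $A_1,\dots,A_r$, then they cover $3r$ vertices, including the whole item. Otherwise they are at most $r-1$ triangles, possibly with $B_r$, and cover at most $3r-\omega$ vertices. The cycles $B_j$ together cover exactly $3r-\omega$ vertices and avoid $U$. This proves the second property, with $c$ the sum of $3r-\omega$ over the strips. The bound on $|Q|$ is immediate. \qed
\end{proof}

Let $M\geq1$ be an integer. We call a function $f:\{0,\dots,M\}^2\to\mathbb{Z}_{\geq0}$ \emph{admissible} if $f(0,0)=0$ and
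\[
|f(x,y)-f(x',y')|\leq|x-x'|+|y-y'|
\]
for all arguments. For such a function, define
\[
h(a_1,a_2)=a_1+a_2+f(M-a_1,M-a_2).
\]
Raising one argument of $h$ by one raises its value by $0$, $1$ or $2$. In particular, $0\leq h\leq h(M,M)=2M$.

Let $T_1$ and $T_2$ be disjoint ordered sets of $M$ vertices each, called \emph{tokens}. Let $T=T_1\cup T_2$, and let $T(a_1,a_2)$ consist of the first $a_1$ tokens of $T_1$ and the first $a_2$ tokens of $T_2$.

\begin{lemma}\label{lm:select}
For every admissible $f$ there are a graph $Q$ with $O(kM^6)$ vertices, including $T$, and a constant $c$, with the following properties.
\begin{itemize}
\item $Q$ has a balanced signing that is $+1$ on $T$, and every path between two distinct tokens has more than $k$ arcs.
\item For every $S\subseteq T$,
\[
\opt\bigl(Q-(T\setminus S)\bigr)\leq c+h(|S\cap T_1|,|S\cap T_2|),
\]
with equality if $S$ has the form $T(a_1,a_2)$.
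\end{itemize}
\end{lemma}
\begin{proof}
For each token $t$, create two items $\mathrm{take}(t)$ and $\mathrm{skip}(t)$ of weight $3$. For each $(a_1,a_2)\in\{0,\dots,M\}^2$, create $h(a_1,a_2)$ items of weight $1$, said to be of \emph{kind} $(a_1,a_2)$. The following pairs of items are in \emph{conflict}:
\begin{itemize}
\item $\mathrm{take}(t)$ and $\mathrm{skip}(t)$;
\item two items of weight $1$ and of different kinds;
\item an item of kind $(a_1,a_2)$ and $\mathrm{skip}(t)$, for $t\in T(a_1,a_2)$.
\end{itemize}
The ground set consists of $T$ and one element for each conflict. An item contains the elements of its conflicts, and $\mathrm{take}(t)$ also contains $t$. Every item is nonempty, and two items intersect exactly when they are in conflict. There are $O(M^3)$ items, of total size $O(M^6)$.

Consider a family of disjoint items that avoid $T\setminus S$. Its items of weight $1$ have a common kind $(a_1,a_2)$; if there are none, take $(0,0)$. Let $d=|T(a_1,a_2)\setminus S|$. Each token contributes at most one item of weight $3$, and these $d$ tokens contribute none. So the weight of the family is at most
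\[
6M-3d+h(a_1,a_2)\leq6M+h(|S\cap T_1|,|S\cap T_2|).
\]
The inequality holds because $h$ is nondecreasing with increments at most $2$.

If $S=T(a_1,a_2)$, the bound is attained by taking all items of kind $(a_1,a_2)$, the items $\mathrm{take}(t)$ for $t\in S$, and the items $\mathrm{skip}(t)$ for $t\notin S$. Now apply Lemma~\ref{lm:sets} and add $6M$ to its constant. \qed
\end{proof}

\begin{lemma}\label{lm:program}
Let $R_1$ and $R_2$ be disjoint graphs with balanced signings $s$, and let $f$ be admissible. There are a graph $R$ and a constant $C$ with the following properties. We call the vertices of $R_1\cup R_2$ \emph{old} and the other vertices of $R$ \emph{new}.
\begin{enumerate}
\item[(a)] The disjoint union $R_1\cup R_2$ is an induced subgraph of $R$. Every path that joins two distinct old vertices through new vertices has more than $k$ arcs.
\item[(b)] The given signings extend to a balanced signing of $R$.
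\item[(c)] Let $Z$ be any set of old vertices such that $x_j=s(Z\cap V(R_j))$ lies in $\{0,\dots,M\}$ for $j=1,2$. Then
\[
|Z|+\opt(R-Z)=C+f(x_1,x_2).
\]
\item[(d)] $|R|\leq(2k+2)(|R_1|+|R_2|)+O(kM^6)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j=1,2$, extend $R_j$ to a graph $R_j^*$ as follows.
\begin{itemize}
\item For each old vertex $v$ of sign $0$, add a vertex $p_v$ of sign $+1$ and a vertex $q_v$ of sign $-1$. Add the arcs of the triangle $(v,p_v,q_v)$ and the arc from $q_v$ to $p_v$.
\item For each old vertex $v$ of nonzero sign, add a path $v,v_1,\dots,v_{2k+1}$ with arcs in both directions and alternating signs. We call $v_{2k+1}$ the \emph{end} of $v$. Its sign is $-s(v)$.
\item Add the tokens $T_j$, with sign $+1$. Among these tokens and the ends in $R_j^*$, join every two vertices of opposite signs by a $2$-cycle.
\end{itemize}
Each old vertex and the vertices added for it have total sign zero. Hence
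\begin{equation}\label{eq:total}
s(V(R_j^*))=M.
\end{equation}
Let $Q$ and $c$ be given by Lemma~\ref{lm:select}, with $Q$ sharing only the tokens with $R_1^*\cup R_2^*$. Set $R=R_1^*\cup R_2^*\cup Q$ and $C=|R_1^*|+|R_2^*|+c$. Property (d) is clear.

A path that goes from an old vertex $v$ to another old vertex through new vertices must begin with $v,v_1,\dots,v_{2k+1}$. This proves (a).

The tokens are far apart in $Q$, so every exchange of $R$ lies in $Q$, in $R_1^*$ or in $R_2^*$. Exchanges in $Q$, $R_1$ and $R_2$ have total sign zero. By (a), any other exchange has at most one old vertex. It is therefore $(v,p_v,q_v)$, or $(p_v,q_v)$, or a cycle along which the signs $+1$ and $-1$ alternate. This proves (b).

For the upper bound in (c), take any packing of $R-Z$. Suppose that its exchanges in $Q$ cover $a_j$ tokens of $T_j$. By Lemma~\ref{lm:select}, these exchanges cover at most $c+h(a_1,a_2)$ vertices. Let $Y_j$ be the set of vertices of $R_j^*-Z$ that the packing leaves uncovered. By (b) and \eqref{eq:total}, we have $s(Y_j)=M-x_j-a_j$, so $|Y_j|\geq|M-a_j-x_j|$. Thus $|Z|$ plus the size of the packing is at most
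\begin{align*}
&\sum_{j=1}^2\bigl(|R_j^*|-a_j-|Y_j|\bigr)+c+h(a_1,a_2)\\
&\qquad\leq C+f(M-a_1,M-a_2)-\sum_{j=1}^2|M-a_j-x_j|\leq C+f(x_1,x_2).
\end{align*}

For the lower bound, we construct a packing of $R-Z$. For an old vertex $v$ of sign $0$, take $(v,p_v,q_v)$ if $v\notin Z$, and take $(p_v,q_v)$ if $v\in Z$. For an old vertex $v$ of nonzero sign, cover $v,v_1,\dots,v_{2k+1}$ by $2$-cycles if $v\notin Z$, and cover $v_1,\dots,v_{2k}$ by $2$-cycles if $v\in Z$. The ends that remain in $R_j^*$ have total sign $-x_j$. Together with the last $x_j$ tokens of $T_j$, they can therefore be covered by $2$-cycles.

The vertices of $R_1^*\cup R_2^*$ that now remain are exactly $T(M-x_1,M-x_2)$. By the equality case of Lemma~\ref{lm:select}, we can cover $c+h(M-x_1,M-x_2)$ more vertices in $Q$. Counting $Z$ as well, the total is
\[
\sum_{j=1}^2\bigl(|R_j^*|-(M-x_j)\bigr)+c+h(M-x_1,M-x_2)=C+f(x_1,x_2).
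\]
This proves (c). \qed
\end{proof}

\section{A lower bound for truthful and almost truthful mechanisms}\label{sec:lower}
We now carry out the plan of Example~\ref{ex:idea}. Only agents $1$ and $2$ own vertices. Let $H$ be an instance in which each of them owns $L\geq1$ vertices and every arc joins vertices of different agents. Define $\varphi(x)=\min\{x,L\}$ and
\[
f(x,y)=\begin{cases}
\varphi(x)-\varphi(y)&\text{if }\varphi(x)\geq\varphi(y),\\[2pt]
\bigl\lfloor(\varphi(y)-\varphi(x))/2\bigr\rfloor&\text{otherwise.}
\end{cases}
\]
This function is admissible for every $M$. Since $|\varphi(x)-\varphi(y)|\leq\varphi(x+y)$, it satisfies
\begin{equation}\label{eq:f}
f(x,0)=\varphi(x),\quad f(0,x)=\Bigl\lfloor\frac{\varphi(x)}2\Bigr\rfloor,\quad f(x,y)+f(y,x)\leq\frac32\,\varphi(x+y).
\end{equation}

We construct instances $G_0,G_1,\dots$ with the following two properties.
\begin{enumerate}
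\item[(i)] The graphs $G_t[V_1]$ and $G_t[V_2]$ have balanced signings.
\item[(ii)] $G_t$ contains $2^t$ disjoint induced copies of $H$, all of whose vertices have sign $+1$. Every cross exchange lies in one of these copies.
\end{enumerate}
For a packing $P$, let $x(P)$ be the number of vertices of agent $1$ on its cross exchanges. By (ii), the cross exchanges of $G_t$ alternate between the agents, so agent $2$ has the same number of vertices on them. By (i), internal exchanges have total sign zero. Therefore every packing $P$ of $G_t$ satisfies
\begin{equation}\label{eq:invariant}
s(V(P)\cap V_1)=s(V(P)\cap V_2)=x(P)\leq2^tL.
\end{equation}

Let $G_0=H$, with all signs $+1$. To construct $G_{t+1}$, take two disjoint copies $A$ and $B$ of $G_t$. Let $A_i$ and $B_i$ be their subgraphs induced by the vertices of agent $i$. Apply Lemma~\ref{lm:program} twice, with the function $f$ and with $M=2^tL$:
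\begin{itemize}
\item for agent $1$, with $(R_1,R_2)=(A_1,B_1)$, obtaining a constant $C_1$;
\item for agent $2$, with $(R_1,R_2)=(B_2,A_2)$, obtaining a constant $C_2$.
\end{itemize}
Each agent owns the new vertices added for her. We add no arcs between the agents.

Property (i) follows from Lemma~\ref{lm:program}(b). A cross exchange through a new vertex would contain a path that joins two distinct old vertices of the same agent through new vertices. Lemma~\ref{lm:program}(a) excludes this. So every cross exchange lies in $A$ or in $B$, and (ii) holds.

For a packing $P$ of $G_{t+1}$, write $x(P)=x_A+x_B$, according to the copy in which the cross exchanges lie.

\begin{lemma}\label{lm:utility}
Let $G=G_{t+1}$. Every packing $P$ of $G$ satisfies
\[
u_1^G(P)\leq C_1+f(x_A,x_B)\quad\text{and}\quad u_2^G(P)\leq C_2+f(x_B,x_A).
\]
Equality holds for an agent if $P$ covers none of her new vertices.
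\end{lemma}
\begin{proof}
We give the proof for agent $1$; the other case is the same. Let $R=G[V_1]$, and let $X$ be the set of her vertices on cross exchanges of $P$. Her internal exchanges in $P$ and her private exchanges together form a packing of $R-X$. Hence $u_1^G(P)\leq|X|+\opt(R-X)$, which is $C_1+f(x_A,x_B)$ by Lemma~\ref{lm:program}(c).

Suppose that $P$ covers none of her new vertices. Then every exchange of $P$ that meets $V_1$ lies in $A$ or in $B$. By \eqref{eq:invariant}, the set $Z=V(P)\cap V_1$ has signed sum $x_A$ in $A_1$ and $x_B$ in $B_1$. By Lemma~\ref{lm:program}(c) again, $u_1^G(P)=|Z|+\opt(R-Z)=C_1+f(x_A,x_B)$. \qed
\end{proof}

Fix a mechanism $F$, and define
\[
v_t=\inf\bigl\{\E[\varphi(x(F(G)))]:G\text{ is a copy of }G_t\bigr\}.
\]
Note that $0\leq v_t\leq L$ for every $t$. Let $\delta=0$ if $H$ is a directed $4$-cycle, and let $\delta=1$ otherwise. In the first case $L=2$, and $x(P)$ is always even by (ii). So in both cases, every packing $P$ of $G_t$ satisfies
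\begin{equation}\label{eq:half}
\frac{\varphi(x(P))-\delta}2\leq f(0,x(P))\leq\frac{\varphi(x(P))}2 .
\end{equation}

\begin{lemma}\label{lm:amplify}
Let $\tau\geq0$ be an integer. If $F$ is $\Delta$-truthful on all induced subinstances of copies of $G_0,\dots,G_\tau$, then
\[
v_0\leq4\delta+12\Delta+(3/4)^\tau L .
\]
\end{lemma}
\begin{proof}
Let $t<\tau$, and let $G$ be any copy of $G_{t+1}$, with its two copies $A$ and $B$ of $G_t$. Let $G'$ be obtained from $G$ by deleting all vertices of agent $1$ outside $A$. Every cross exchange of $G'$ lies in $A$.

First let $G'$ be the true instance. Agent $2$ has the same graph in $G'$ as in $G$, so Lemma~\ref{lm:utility} describes her utility. If she hides all her vertices outside $A$, the mechanism sees exactly $A$. We use the inequality in Lemma~\ref{lm:utility} for her truthful report and the equality for this deviation. After canceling $C_2$, we get
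\[
\E[f(0,x(F(G')))]\geq\E[f(0,x(F(A)))]-\Delta .
\]
By \eqref{eq:half} and the definition of $v_t$, it follows that
\[
\E[\varphi(x(F(G')))]\geq v_t-\delta-2\Delta .
\]

Now let $G$ be the true instance, and let $x_A$ and $x_B$ refer to the random packing $F(G)$. Agent $1$ can make the mechanism see $G'$. By the equality in Lemma~\ref{lm:utility} and by \eqref{eq:f}, her expected utility is then $C_1+\E[\varphi(x(F(G')))]$. Hence
\[
\E[f(x_A,x_B)]\geq v_t-\delta-3\Delta .
\]
The same argument, with the two agents interchanged and with $B$ in place of $A$, gives
\[
\E[f(x_B,x_A)]\geq v_t-\delta-3\Delta .
\]
Adding these two inequalities and using \eqref{eq:f}, we obtain
\[
\frac32\,\E[\varphi(x(F(G)))]\geq2(v_t-\delta-3\Delta).
\]
Let $\theta=4\delta+12\Delta$. Since $G$ was an arbitrary copy of $G_{t+1}$, the last inequality says that $v_{t+1}-\theta\geq\frac43(v_t-\theta)$. Therefore $(4/3)^\tau(v_0-\theta)\leq v_\tau-\theta\leq L$. \qed
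\end{proof}

The three lower bounds follow by choosing $H$ and $\tau$.

\begin{proofof}{Theorem~\ref{th:main}}
Let $H$ consist of $L$ disjoint $2$-cycles between the two agents. By (ii), all cross exchanges in all the instances $G_t$ have length two. So Lemma~\ref{lm:amplify} applies for every $\tau$, even under the weaker hypothesis, and gives $v_0\leq4+12\Delta$.

On a copy of $H$, the quantity $\varphi(x(P))$ is the number of cycles in $P$. Hence on some copy, $F$ selects at most $4+12\Delta+\epsilon$ cycles in expectation, while the optimum selects all $L$. For the ratio, take $L=\lfloor n/2\rfloor$ and let $\epsilon$ tend to zero. \qed
\end{proofof}

\begin{proofof}{Theorem~\ref{th:four}}
Let $H$ be a directed $4$-cycle whose vertices alternate between the two agents. Then $\delta=\Delta=0$, and Lemma~\ref{lm:amplify} gives $v_0=0$. On a copy of $H$, the expectation that defines $v_0$ is twice the probability that $F$ selects the cycle. \qed
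\end{proofof}

\begin{proofof}{Theorem~\ref{th:bounded}}
Let $H$ consist of $L\geq2$ disjoint $2$-cycles between the two agents. By Lemma~\ref{lm:program}(d),
\[
|G_{t+1}|\leq(4k+4)|G_t|+O(k\,64^tL^6).
\]
By induction, $|G_t|\leq b^{t+1}L^6$ for a constant $b$ that depends only on $k$. Take $\tau=\lceil\log_{4/3}L\rceil$. Then $|G_\tau|\leq L^\beta$ for a constant $\beta$ that depends only on $k$.

Set $\alpha=1/(3\beta)$ and $L=\lceil17N^{2\alpha}\rceil$. For large $N$, all of $G_0,\dots,G_\tau$ have at most $N$ vertices. Lemma~\ref{lm:amplify} gives $v_0\leq5+12N^\alpha\leq17N^\alpha$. Hence $\rho_F(N)\geq L/(17N^\alpha)\geq N^\alpha$. \qed
\end{proofof}

\section{Two mechanisms that match the lower bound}\label{sec:upper}
By Theorem~\ref{th:main}, an asymptotically optimal mechanism needs only a few cross exchanges. Both mechanisms below compute optimal internal packings, and we do not claim that they run in polynomial time.

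Write $o_i=\opt(G[V_i])$. For a cross exchange $K$, define the \emph{gain} of agent $i$ by
\[
g_i(K)=|V(K)\cap V_i|+\opt\bigl(G[V_i\setminus V(K)]\bigr)-o_i .
\]
It depends only on $K$ and on her own graph. It is at most $|V(K)\cap V_i|$, and it is zero if $K$ does not involve her. We also set $g_i(\emptyset)=0$.

\begin{proofof}{Theorem~\ref{th:upper}}
For the first part, let $k=3$. Independently make each agent a \emph{leader} or a \emph{follower}, with equal probabilities. A cross exchange of the reported instance is \emph{eligible} if
\begin{itemize}
\item it involves exactly one leader,
\item it contains at most one vertex of each follower, and
\item every agent that it involves has a positive gain according to her report.
\end{itemize}
Order the eligible exchanges by increasing index of the leader, then by decreasing gain of the leader, and then by a fixed order on cycles that depends only on the names of the vertices. Select the first one, if there is any. Finally, add an optimal internal packing of the remaining vertices of each agent.

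We show truthfulness for each choice of the roles. Let $K$ be selected on $G$, and let $K'$ be selected on an instance $G'$ in which agent $i$ hides vertices. Either may be $\emptyset$. With gains computed in $G$, her truthful utility is $o_i+g_i(K)$, where $g_i(K)\geq0$. Her utility after the deviation is at most $o_i+g_i(K')$.

Suppose that $g_i(K')>g_i(K)$. Then $K'$ involves $i$ and is eligible in $G$. So $K\neq\emptyset$, and $K$ precedes $K'$ in $G$. There are two cases.
\begin{itemize}
\item \textbf{Case 1: Agent $i$ is a follower.} Then $g_i(K')=1$ and $g_i(K)=0$, so $K$ does not involve her. Thus $K$ is eligible in $G'$. The reports of the leaders have not changed, so $K$ still precedes $K'$.
\item \textbf{Case 2: Agent $i$ is a leader.} Since $K$ precedes $K'$ and gives her a smaller gain, its leader has a smaller index than $i$. So $K$ does not involve her. Again it is eligible in $G'$ and precedes $K'$.
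\end{itemize}
Both cases contradict the selection of $K'$.

A truthful agent's utility lies in $\{o_i,o_i+1,o_i+2\}$, so its variance is at most $1$. For the ratio, suppose that $\opt(G)>0$. If $G$ has an internal exchange, the output covers at least $\sum_io_i\geq2$ vertices. Otherwise, every exchange gives a positive gain to each agent that it involves. A fixed exchange is then eligible with probability $1/2$ if it is a $2$-cycle, $1/4$ if it is a triangle on two agents, and $3/8$ if it is a triangle on three agents. In all cases $\E[|F(G)|]\geq1/2$, so the ratio is at most $2n$.

For the second part, let $q=\lfloor\Delta/k\rfloor\geq\Delta/(2k)$. Take an optimal internal packing for every agent. Then add disjoint exchanges on the uncovered vertices in a fixed order, until $q$ have been added or none remains.

A truthful agent gets at least $o_i$. Under any report, at most $kq\leq\Delta$ of her vertices lie on cross exchanges, so she gets at most $o_i+\Delta$. Thus the mechanism is $\Delta$-truthful.

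If $q$ exchanges are added, the output covers at least $2q\geq\Delta/k$ vertices, and the ratio is at most $kn/\Delta$. Otherwise every exchange of an optimal packing contains a vertex covered by the output, and the ratio is at most $k$. \qed
\end{proofof}

\end{document}
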